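# The largest signless $p$-Laplacian eigenvalue determines almost every graph for generic $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of the signless $p$-Laplacian can be computed by a power iteration and has been used to compare graphs. We study how much of a graph this single number determines. We prove that for every $p>1$ outside a countable set, almost every graph $G$ has the following property: a connected graph of any order has the same largest eigenvalue as $G$ if and only if it is a cover of $G$. In particular, one eigenvalue determines $G$ up to isomorphism among all graphs with at most as many vertices. For each fixed order, this last conclusion holds for all but finitely many $p$. The proof combines a Perron–Frobenius type theorem, a Schanuel property of real powers, and an anti-concentration estimate for the limit $p\to1$.

## 1. Introduction

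The graph $p$-Laplacian, whose eigenvalues were studied by Amghibech [1], is a nonlinear version of the graph Laplacian. Varying $p$ gives access to information that the linear operator misses. This has been exploited in spectral clustering [7], in bounds for combinatorial parameters [5], and in the construction of graph invariants [16]. Colbrook [9] recently proved that the spectrum is finite for every $p>1$, and that for $p\ne2$ it can be exponentially large on weighted graphs.

Most of this spectrum is hard to reach. An exception is the largest eigenvalue $\lambda^{(p)}_{\max}(G)$ of the signless $p$-Laplacian. Ge and Qin [17] gave a convergent algorithm for it and used it to certify that one graph is not a subgraph of another. Their criterion succeeds in examples where the linear criteria fail. This raises the question of which graphs the number $\lambda^{(p)}_{\max}$ can tell apart.

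For linear operators, such questions are usually asked about the whole spectrum. The conjecture that almost all graphs are determined by their adjacency spectrum goes back to van Dam and Haemers [11]. Koval and Kwan [19] constructed exponentially many such graphs. Xiang [24] proved that almost all graphs are determined by their generalized spectrum, which includes the spectrum of the complement. Tensor spectra have been used to characterize particular families [8]. We know of no earlier result in which a single eigenvalue of an adjacency or Laplacian operator, linear or not, determines almost every graph.

In this paper we prove such a result, and we find all graphs that share the eigenvalue. We call a connected graph *free* if the values of its positive eigenfunction, together with their sums along edges, satisfy no multiplicative identity as $p$ varies. We call $p$ *generic* if it avoids a countable set that does not depend on the graph. Our two main results are the following.

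- If $G$ is free, $H$ is connected and $p$ is generic, then $\lambda^{(p)}_{\max}(H)=\lambda^{(p)}_{\max}(G)$ if and only if $H$ covers $G$ (Theorem 4.1).
- The proportion of free graphs among all graphs on $n$ vertices tends to $1$ (Theorem 5.1).

Some restriction on $G$ is necessary, since all $d$-regular graphs have the same largest eigenvalue. The excluded exponents include all algebraic numbers, so we prove nothing about $p=2$. If both graphs have order $n$, however, only finitely many exponents have to be excluded for each $n$ (Theorem 6.1).

Both results come from one fact. At a generic exponent, an equality of eigenvalues or a multiplicative relation in the eigenfunction persists under a whole linear space of changes of the logarithmic weights. We deduce this from a theorem of Bays, Kirby and Wilkie [4], which rests on work of Ax [2]. The dimension count is in the spirit of Zilber's theory of raising to powers [25]. Boxall [6] has applied [4] to a different problem on unlikely intersections.

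Section 2 collects definitions and the results we quote. Section 3 studies multiplicative relations at a generic exponent. Section 4 proves the covering theorem, and Section 5 proves that almost all graphs are free. Section 6 applies both to spectral characterization, and Section 7 lists open questions.

## 2. Preliminaries

All graphs are finite and simple. For $G=(V,E)$ we write $n=|V|$, $m=|E|$ and $I(G)=V\sqcup E$, and we abbreviate the edge $\{i,j\}$ to $ij$. An *arc* is an ordered pair of adjacent vertices. A graph $H$ *covers* $G$ if there is a surjection $V(H)\to V(G)$ that maps the neighbourhood of each vertex bijectively onto the neighbourhood of its image. A property holds for *almost all graphs*, or *with high probability*, if its probability for a uniformly random graph on $\{1,\dots,n\}$ tends to $1$.

Throughout, $s=p-1>0$. Given $\chi\in\mathbb R^{I(G)}$, we use the edge weights $w_e=\exp\chi_e$ and the vertex measure $\mu_i=\exp\chi_i$. The largest eigenvalue of the weighted signless $p$-Laplacian is
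$$\Lambda_G(s,\chi)=\max_{f\ne0}\frac{\sum_{ij\in E}w_{ij}|f_i+f_j|^p}{\sum_{i\in V}\mu_i|f_i|^p},$$
and $\lambda^{(p)}_{\max}(G)=\Lambda_G(s,0)$. For a disconnected graph it is the maximum over the components. For a positive function $f$, the eigenvalue equation is
$$\sum_{j\sim i}\exp(\chi_{ij}-\chi_i)\Big(1+\frac{f_j}{f_i}\Big)^s=\lambda\qquad(i\in V).\tag{2.1}$$

**Theorem 2.1** ([15]; see [17, Theorem 4.1]). *Let $G$ be connected with $n\ge2$. Then (2.1) has a solution with $f>0$. The function $f$ is unique up to scaling, and $\lambda=\Lambda_G(s,\chi)$.*

We call $f$ the *Perron eigenfunction*. We will also use the following *maximum principle*. Suppose that $G$ is connected, that $b_{ij}>0$ for all arcs, and that a real function $\psi$ satisfies $\sum_{j\sim i}b_{ij}(\psi_j-\psi_i)=c$ for all $i$. Evaluating at a maximum and at a minimum of $\psi$ gives $c=0$, and then $\psi$ is constant.

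**Lemma 2.2.** *Let $G$ be connected with $n\geq2$. Then $\Lambda_G$ and the Perron eigenfunction with $f_1=1$ are real analytic in $(s,\chi)$. Moreover,*
$$\lim_{t\to\infty}\frac1t\log\Lambda_G(s,t\chi)=\max_{(i,j)\text{ an arc}}(\chi_{ij}-\chi_i).$$

*Proof.* By the maximum principle, the linearization of (2.1) in $(\log f_2,\dots,\log f_n,\lambda)$ is invertible. The implicit function theorem and Theorem 2.1 give analyticity.

Let $M$ denote the maximum in the statement. Each term of (2.1) is at most $\lambda$, so $\lambda\ge\exp M$. At a vertex where $f$ is largest, (2.1) gives $\lambda\le2^sn\exp M$. Applying these bounds to $t\chi$ gives the limit. ∎

Let $f$ be the Perron eigenfunction for $\chi=0$. Define $x=x(s)\in\mathbb R_{>0}^{I(G)}$ by
$$x_i=f_i,\qquad x_{ij}=f_i+f_j.$$
A *relation at $s$* is a vector $r\in\mathbb Z^{I(G)}$ with $\sum_ar_a=0$ and $\prod_ax_a^{r_a}=1$. This does not depend on the scaling of $f$.

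**Definition 2.3.** A connected graph with $n\ge2$ is *free* if no nonzero vector is a relation at every $s>0$.

Our transcendence input is the following. The numbers $s$ in it are the exponentially transcendental real numbers.

**Theorem 2.4** (Bays–Kirby–Wilkie [4, Theorem 1.1]). *All but countably many real numbers $s$ have the following property. Whenever $z_1,\dots,z_k>0$ are multiplicatively independent,*
$$\operatorname{trdeg}_{\mathbb Q(s)}\mathbb Q(s,z_1,\dots,z_k,z_1^s,\dots,z_k^s)\ge k.$$

**Definition 2.5.** The exponent $p=s+1$ is *generic* if $s$ is exponentially transcendental and, for every connected graph, every relation at $s$ is a relation at all positive numbers.

There are countably many functions $r\cdot\log x(s)$, and each is analytic. Hence all but countably many $p>1$ are generic.

Finally, the *additive energy* of real numbers $z_1,\dots,z_N$ is the number of index quadruples $(a,b,c,d)$ with $z_a+z_b=z_c+z_d$.

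**Theorem 2.6** (Halász [18]; see [20]). *Let $z_1,\dots,z_N$ be nonzero real numbers with additive energy $\mathcal E$, and let $\epsilon_1,\dots,\epsilon_N$ be independent and uniform on $\{0,1\}$. There is an absolute constant $C$ such that*
$$\sup_t\,\mathbb P\Big(\sum_k\epsilon_kz_k=t\Big)\le C\,\mathcal E\,N^{-9/2}.$$

## 3. Multiplicative relations at a generic exponent

In this section $p$ is generic. We consider a graph with $n$ vertices, $m$ edges and $q$ components. We assume that each component has an edge and that all components have the same largest eigenvalue. Only $q=1$ and $q=2$ will be needed.

Write $I=V\sqcup E$, and form $x\in\mathbb R_{>0}^I$ from the Perron eigenfunctions of the components. Let $R\subset\mathbb C^I$ be spanned by the integer vectors $r$ that have sum zero on each component and satisfy $\prod_ax_a^{r_a}=1$. Let $L=R^\perp$ with respect to the standard bilinear pairing. Both spaces are defined over $\mathbb Q$, and $L$ contains
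$$\xi^0=\log x\qquad\text{and}\qquad\eta^0=s\log x.$$

We split the eigenvalue equation into two systems, neither of which involves $s$. For $\eta\in\mathbb C^I$, put $g_e=\exp\eta_e$ and $S_i=\sum_{e\ni i}g_e$. Define germs of complex manifolds at $\xi^0$ and $\eta^0$, respectively, by
$$\mathcal X=\{\xi:\exp\xi_{ij}=\exp\xi_i+\exp\xi_j\text{ for all }ij\in E\},$$
$$\mathcal Y=\{\eta:S_i\exp(-\eta_i)\text{ is independent of }i\in V\}.$$
We write $\lambda$ for the common value in the second definition. The numbers $f_i=\exp\xi_i$ are coordinates on $\mathcal X$. The numbers $g_e$ and $\lambda$ are coordinates on $\mathcal Y$. Thus $\dim\mathcal X=n$ and $\dim\mathcal Y=m+1$. Tangent vectors $\psi$ are characterized by
$$T\mathcal X:\quad\psi_{ij}=\frac{f_i\psi_i+f_j\psi_j}{f_i+f_j},\qquad\qquad T\mathcal Y:\quad\psi_i=\sum_{e\ni i}\frac{g_e}{S_i}\psi_e-c,\tag{3.1}$$
where $c$ is arbitrary but independent of $i$. Tangent spaces are taken at $\xi^0$ and $\eta^0$ unless another point is indicated.

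By the maximum principle, $T\mathcal X\cap T\mathcal Y$ consists of the vectors that are constant on each component. Hence
$$\dim(T\mathcal X\cap T\mathcal Y)=q.\tag{3.2}$$

**Theorem 3.1.** *The germs $\mathcal X_L=\mathcal X\cap L$ and $\mathcal Y_L=\mathcal Y\cap L$ are smooth, with tangent spaces $T\mathcal X\cap L$ and $T\mathcal Y\cap L$, and*
$$T\mathcal X_L+T\mathcal Y_L=L.$$
*The same statements hold for their real points.*

*Proof.* Scale $x$ to equal $1$ at one vertex of each component, and put $y_a=x_a^s$. The coordinates of $x$ generate a multiplicative group of rank $|I|-q-\dim R=\dim L-q$. By Theorem 2.4,
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(x)+\operatorname{trdeg}_{\mathbb Q}\mathbb Q(y)\ge\dim L-q.$$

The smallest algebraic set over $\mathbb Q$ containing $x$ has pure dimension $\operatorname{trdeg}_{\mathbb Q}\mathbb Q(x)$. Its points satisfy the equations $x_{ij}=x_i+x_j$, the normalization, and all multiplicative relations of $x$. Take logarithms near $x$ and restore the $q$ scalings. This gives
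$$\dim\mathcal X_L\ge\operatorname{trdeg}_{\mathbb Q}\mathbb Q(x)+q.$$
The equations of $\mathcal Y$ are algebraic over $\mathbb Q$ in the variables $y_a$. The same argument therefore gives $\dim\mathcal Y_L\ge\operatorname{trdeg}_{\mathbb Q}\mathbb Q(y)+q$. Together with (3.2), we obtain
$$\dim L+q\le\dim\mathcal X_L+\dim\mathcal Y_L\le\dim(T\mathcal X\cap L)+\dim(T\mathcal Y\cap L)\le\dim L+q.$$
So equality holds throughout, and $(T\mathcal X\cap L)+(T\mathcal Y\cap L)=L$.

Among the integer equations $r\cdot\xi=0$ of $L$, choose a maximal set that is independent on $T\mathcal X$. It defines a smooth subgerm of $\mathcal X$ that contains $\mathcal X_L$ and has the same dimension. The two germs therefore coincide. Since the chosen equations are real, the assertion about real points follows as well. The same argument applies to $\mathcal Y_L$. ∎

## 4. Graphs with the same largest eigenvalue

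In this section we describe all connected graphs that share the largest eigenvalue of a free graph.

**Theorem 4.1.** *Let $p$ be generic, let $G$ be free, and let $H$ be any connected graph. Then $\lambda^{(p)}_{\max}(H)=\lambda^{(p)}_{\max}(G)$ if and only if $H$ covers $G$.*

If $H$ covers $G$, a positive solution of (2.1) on $G$ lifts to $H$. The eigenvalues then agree for every $p$, by Theorem 2.1.

For the converse, assume that the eigenvalues agree at a generic $p$. Then $H$ has an edge, and we apply Section 3 to $G\sqcup H$. To an arc $h=(i,j)$ of either graph we attach the linear functional
$$\ell_h:L\to\mathbb C,\qquad\ell_h(\chi)=\chi_{ij}-\chi_i.$$
For $\xi\in\mathcal X_L$ and $\eta\in\mathcal Y_L$, we have
$$\exp(-\ell_h(\xi))=\frac{f_i}{f_i+f_j}=:u_h(f),\qquad\exp\ell_h(\eta)=\frac{\lambda g_{ij}}{S_i}.\tag{4.1}$$
The next lemma does not use freeness.

**Lemma 4.2.** *The functionals of the arcs of $G$ and those of the arcs of $H$ have the same convex hull.*

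*Proof.* Let $L_{\mathbb R}=L\cap\mathbb R^I$. By Theorem 3.1, the map $(\xi,\eta)\mapsto\eta-s\xi$ is a submersion from the real points of $\mathcal X_L\times\mathcal Y_L$ to $L_{\mathbb R}$. It sends $(\xi^0,\eta^0)$ to $0$. Thus every small $\chi\in L_{\mathbb R}$ has the form $\eta-s\xi$.

Substituting $\eta=\chi+s\xi$ into the equations of $\mathcal Y$ gives positive solutions of (2.1) on both graphs, with the same $\lambda$. Hence
$$\Lambda_G(s,\chi|_{I(G)})=\Lambda_H(s,\chi|_{I(H)})$$
for small $\chi\in L_{\mathbb R}$. By analyticity, this holds on all of $L_{\mathbb R}$. The limit in Lemma 2.2 now shows that the two convex hulls have the same support function. ∎

*Proof of Theorem 4.1.* Let $n,m$ refer to $G$. Since $G$ is free and $p$ is generic, the rational subspace $R\cap\mathbb C^{I(G)}$ is zero. So $L$ projects onto $\mathbb C^{I(G)}$.

By Theorem 3.1, the projections of $T\mathcal X_L$ and $T\mathcal Y_L$ together span this space of dimension $n+m$. Both contain the constant vector, and their dimensions are at most $n$ and $m+1$. Both bounds are therefore attained. Consequently $(f_i)_{i\in V(G)}$ ranges over an open set on $\mathcal X_L$, and $(g_e)_{e\in E(G)}$ ranges over an open set on $\mathcal Y_L$.

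**Claim 4.3.** *For every arc $(i',j')$ of $H$, there is a unique arc $(i,j)$ of $G$ with $\ell_{(i',j')}=\ell_{(i,j)}$. It also satisfies $\ell_{(j',i')}=\ell_{(j,i)}$.*

By Lemma 4.2, there are probability vectors $c,c'$ on the arcs of $G$ with $\ell_{(i',j')}=\sum_hc_h\ell_h$ and $\ell_{(j',i')}=\sum_hc'_h\ell_h$. Since $u_{(i',j')}+u_{(j',i')}=1$, (4.1) gives
$$\prod_hu_h(f)^{c_h}+\prod_hu_h(f)^{c'_h}=1.\tag{4.2}$$
This holds on an open set, and hence for all positive $f$ on $V(G)$.

Choose $\varphi\in\mathbb R^{V(G)}$ so that the numbers $\delta_{(i,j)}=\varphi_i-\varphi_j$ are distinct for distinct arcs, and put $f=\exp(t\varphi)$. Then $\log(2u_h)=t\delta_h/2-t^2\delta_h^2/8+O(t^3)$. Therefore
$$2\prod_hu_h^{c_h}=1+\frac t2\,\mathbb E_c\delta-\frac{t^2}8\operatorname{Var}_c\delta+O(t^3).$$
Comparing coefficients in (4.2), we get
$$\operatorname{Var}_c\delta+\operatorname{Var}_{c'}\delta=0,\qquad\mathbb E_c\delta+\mathbb E_{c'}\delta=0.$$
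So $c$ and $c'$ are point masses at opposite arcs. Distinct arcs of $G$ have distinct functionals, because $L$ projects onto $\mathbb C^{I(G)}$. This proves the claim.

Label each arc of $H$ by the corresponding arc of $G$, and fix $i'\in V(H)$. For $i\in V(G)$, let $N_i(g)$ be the sum of $g_{ij}$ over the labels $(i,j)$ of the arcs leaving $i'$, counted with multiplicity. By (4.1), the equation of $\mathcal Y$ at $i'$ becomes
$$\sum_{i\in V(G)}\frac{N_i(g)}{S_i(g)}=1.$$
This is an identity of rational functions in $(g_e)_{e\in E(G)}$.

The graph $K_2$ is not free, so the linear forms $S_i$ are pairwise nonproportional. Since the left side has no poles, $N_i=k_iS_i$ for every $i$. The $k_i$ are nonnegative integers with sum $1$. Hence there is a vertex $\pi(i')$ of $G$ such that the arcs leaving $i'$ are labelled bijectively by the arcs leaving $\pi(i')$.

By Claim 4.3, the label of $(i',j')$ is $(\pi(i'),\pi(j'))$. Thus $\pi$ is bijective on neighbourhoods. It is surjective because $G$ is connected. ∎

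**Example 4.4.** Without freeness, graphs with the same largest eigenvalue for all $p$ need not even have a common cover. Put $t=2^{1/s}$. On the $3\times3$ grid, let $f$ equal $1$, $t$ and $t^2$ at the vertices of degree $2$, $3$ and $4$. On $K_{2,4}$, let $f$ equal $1$ and $t$ at the vertices of degree $2$ and $4$. Both functions solve (2.1) with $\chi=0$ and $\lambda=2(1+t)^s$. Only the grid has vertices of degree $3$.

## 5. Almost all graphs are free

In this section we prove that Theorem 4.1 applies to almost every graph.

**Theorem 5.1.** *Almost all graphs are free.*

We first show that a sufficiently random-like graph has either no relations or quadratically many independent ones. We then exclude the second possibility by letting $p\to1$.

### 5.1. A criterion for freeness

**Proposition 5.2.** *Let $G$ be connected with adjacency matrix $A$. Let $p$ be generic, and let $R$ be as in Section 3. Assume that*

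*(a) every set of at least $n/400$ vertices spans more than $2\dim R+n$ edges;*

*(b) for every $U\subset V$ with $|U|\le n/10$, the rows of the submatrix $A[U,V\setminus U]$ are linearly independent.*

*Then $R=0$, so $G$ is free.*

*Proof.* Let $d$ be the codimension of $\mathcal X_L$ in $\mathcal X$, and let $d'$ be that of $\mathcal Y_L$ in $\mathcal Y$. Theorem 3.1 and (3.2) give $d+d'=\dim R$.

If $d=0$, every relation holds for an open set of functions $f$. The linear forms $f_i$ and $f_i+f_j$ are pairwise nonproportional, so $R=0$. We now assume $d\ge1$ and derive a contradiction.

For $\eta$ in a small connected representative of $\mathcal Y_L$, put
$$R_1=R\cap(T\mathcal X)^\perp,\qquad R_2(\eta)=R\cap(T_\eta\mathcal Y)^\perp.$$
By Theorem 3.1, we have $\dim R_1=\dim R-d$ and $\dim R_2(\eta)=\dim R-d'=d$. By (3.2), we have $T\mathcal X+T_\eta\mathcal Y=\mathbb C^I$ for $\eta$ near $\eta^0$. Hence
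$$R=R_1\oplus R_2(\eta).\tag{5.1}$$

Write vectors of $R$ as $r=(\alpha,\beta)\in\mathbb C^V\times\mathbb C^E$. By (3.1), a vector of $R_2(\eta)$ satisfies
$$\beta_{ij}=-g_{ij}(a_i+a_j),\qquad\text{where }a_i=\alpha_i/S_i.\tag{5.2}$$
The spaces $R_2(\eta)$ form a holomorphic vector bundle. Let $U_0$ be the set of vertices $i$ for which $a_i$ does not vanish identically on this bundle, and put $u=|U_0|$. Since $a$ determines $r$, we have $1\le d\le u$.

Fix $\eta$ and $r\in R_2(\eta)$ with $a_i\ne0$ for all $i\in U_0$, and extend $r$ to a local holomorphic section. A dot will denote differentiation of this section along $\psi\in T_\eta\mathcal Y_L$. Then $\dot r\in R$, the vector $\dot a$ is supported on $U_0$, and (5.2) gives
$$\dot a=0\quad\Longrightarrow\quad\dot\beta_e=\beta_e\psi_e\ \text{ for all }e\in E.\tag{5.3}$$

*Step 1: $u<n/200$.* The conditions $\psi\in L$, $\dot a=0$ and $\dot r=0$ define a subspace of $T_\eta\mathcal Y$ of codimension at most $d'+u+\dim R\le2\dim R+n$. By (5.3), $\psi_e$ vanishes on this subspace whenever $\beta_e\ne0$. The functionals $\psi_e$ are independent on $T_\eta\mathcal Y$. So at most $2\dim R+n$ edges have $\beta_e\ne0$.

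Divide $U_0$ into two parts according to whether $\arg a_i$ lies in $[0,\pi)$ or in $[\pi,2\pi)$. By (5.2), every edge inside a part has $\beta_e\ne0$. By (a), each part has fewer than $n/400$ vertices.

*Step 2: a small vertex set meets all edges involved in $R_1$.* Choose $r^*=(\alpha^*,\beta^*)\in R_1$ so that every sum of a set of coordinates that vanishes at $r^*$ vanishes on all of $R_1$. This only requires avoiding finitely many proper subspaces. Near the Perron eigenfunction $f^0$, consider
$$\Psi(f)=\sum_i\alpha_i^*\log f_i+\sum_{ij\in E}\beta^*_{ij}\log(f_i+f_j).$$
It vanishes on $\mathcal X_L$, and its differential vanishes at $f^0$.

We use a standard observation that relates short sums of products to singular loci (compare [22]). Let $h_1,\dots,h_d$ be local equations of $\mathcal X_L$ with independent differentials. Then $\Psi=\sum_lh_l\tilde h_l$ with holomorphic $\tilde h_l$, and $\tilde h_l(f^0)=0$. The germ
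$$Z=\{h_1=\dots=h_d=\tilde h_1=\dots=\tilde h_d=0\}$$
contains $f^0$, is defined by $2d$ equations, and consists of critical points of $\Psi$.

Near a smooth point of $Z$, some of the variables, say $f_i$ for $i\in P$, are coordinates on $Z$. Here $|P|\ge n-2d$. Along this piece of $Z$, the Hessian of $\Psi$ annihilates the tangent space of $Z$, so it has rank at most $2d$.

Suppose that the support of $\beta^*$ contains a matching $k_1l_1,\dots,k_tl_t$ inside $P$ with $t>2d$. Put $\beta^*_{kl}=0$ on nonedges. The corresponding minor of the Hessian vanishes, so
$$\det\left(\frac{\beta^*_{k_bl_c}}{(f_{k_b}+f_{l_c})^2}\right)_{1\le b,c\le t}=0$$
identically in $2t$ independent variables. Multiply row $b$ by $(f_{k_b}+f_{l_b})^2$. Then set $f_{l_b}=-f_{k_b}$ for all $b$, with the $f_{k_b}$ distinct. The determinant becomes $\prod_b\beta^*_{k_bl_b}\ne0$, a contradiction.

Let $U_1$ be the union of $U_0$, $V\setminus P$, and the vertices of a maximal matching of the support of $\beta^*$ inside $P$. Then $|U_1|\le u+2d+4d\le7u$, and $U_1$ meets every edge with $\beta_e^*\ne0$.

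*Step 3: cancellation at almost every vertex.* Fix $f_i=f_i^0$ for $i\in U_1$. On this slice, $\Psi$ is a constant plus $\sum_{k\notin U_1}\Psi_k(f_k)$, where
$$\Psi_k(t)=\alpha^*_k\log t+\sum_{i\in U_1,\ i\sim k}\beta^*_{ik}\log(f_i^0+t).$$
The germ $Z$ meets the slice in codimension at most $2d$. If $\Psi_k$ is nonconstant, its critical points are isolated, so $f_k$ is constant on this intersection. Hence at most $2d$ of the $\Psi_k$ are nonconstant. Add these vertices $k$ to $U_1$ to obtain a set $U_2$ with $|U_2|\le9u$.

Partition $U_1$ into classes $C$ according to the value of $f_i^0$. For $k\notin U_2$, define
$$\Pi_{C,k}(\alpha,\beta)=\sum_{i\in C,\ i\sim k}\beta_{ik}.$$
For these $k$, the residues of $\Psi_k'$ vanish, so $\alpha_k^*=0$ and $\Pi_{C,k}(r^*)=0$. By the choice of $r^*$,
$$\alpha_k=0\quad\text{and}\quad\Pi_{C,k}=0\quad\text{on }R_1,\qquad\text{for all }C\text{ and all }k\notin U_2.\tag{5.4}$$
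In particular, the map $\Pi=(\Pi_{C,k})$ has rank at most $d$ on $R$.

*Step 4: a linear dependence among the rows of $A$.* For $t\in\mathbb C^{V\setminus U_2}$, define $\psi\in T_\eta\mathcal Y$ as follows. Put $\psi_{ik}=t_k$ on the edges with $i\in U_1$ and $k\notin U_2$, and put $\psi_e=0$ on all other edges. Determine the vertex coordinates from (3.1) with $c=0$. Then $\psi_i=0$ for $i\in U_2\setminus U_1$.

Impose on $t$ the at most $7u$ linear conditions $\psi_i=0$ for $i\in U_1$. By (5.4), $\psi$ is then orthogonal to $R_1$. It is orthogonal to $R_2(\eta)$ by definition. By (5.1), it lies in $T_\eta\mathcal Y\cap L=T_\eta\mathcal Y_L$.

Next impose $\dot a=0$ and $\Pi\dot r=0$. These are at most $u+d\le2u$ further linear conditions. By (5.3), on the resulting space of vectors $t$ we have
$$t_k\,\Pi_{C,k}(r)=\Pi_{C,k}(\dot r)=0\qquad\text{for all }C\text{ and }k.$$
This space has codimension at most $9u$. So there are at most $9u$ vertices $k\notin U_2$ with $\Pi_{C,k}(r)\ne0$ for some $C$. Add them to $U_2$ to obtain a set $U$ with $|U|\le18u<n/10$.

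Let $k\notin U$. Then $a_k=0$, and (5.2) gives $\sum_{i\in C,\,i\sim k}g_{ik}a_i=0$. If $i,i'\in C$ are both adjacent to $k$, then $x_{ik}=x_{i'k}$ is a relation. Since $\eta\in L$, it follows that $g_{ik}=g_{i'k}$. Therefore
$$\sum_{i\in C}a_iA_{ik}=0\qquad\text{for all }k\notin U.$$
For a class $C$ that meets $U_0$, this contradicts (b). ∎

### 5.2. The limit $p\to1$

Suppose that $G$ is connected and has a unique vertex $o$ of maximum degree $\Delta$. Consider the equations
$$\Delta v_k=\sum_{l\sim k}\max(v_k,v_l).\tag{5.5}$$
Prescribe $v$ on a set containing $o$, and impose (5.5) at the remaining vertices. The right side divided by $\Delta$ defines an order-preserving contraction in the maximum norm. So the solution is unique, and it is nondecreasing in the prescribed values.

From now on, $v$ denotes the solution with the single prescribed value $v_o=1$. Let $\nu(G)$ be the number of distinct values less than $1$ among the ratios $v_j/v_i$, taken over all arcs $(i,j)$.

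**Lemma 5.3.** *We have $0<v_k<1$ for $k\ne o$. For generic $p$,*
$$\dim R\le n+m-\nu(G).$$

*Proof.* Normalize the Perron eigenfunction by $\max_kf_k=1$. From (2.1) we get $\Delta\le\lambda\le2^s\Delta$. Also,
$$\max(f_k^s,f_l^s)\le(f_k+f_l)^s\le2^s\max(f_k^s,f_l^s).$$
Thus every limit point of $(f_k^s)_k$ as $s\to0$ has maximum $1$ and satisfies (5.5) at all vertices. It is positive, since a zero would spread to all neighbours. A vertex where it equals $1$ must have degree $\Delta$. So the limit point is $v$, and $f_k^s\to v_k$.

For an arc $(i,j)$ with $v_j<v_i$, it follows that $f_j/f_i\to0$ and
$$\big(\log x_{ij}-\log x_i\big)^s=\big(\log(1+f_j/f_i)\big)^s\longrightarrow v_j/v_i.$$
Choose one arc for each of the $\nu(G)$ ratios. The corresponding functions $\log x_{ij}-\log x_i$ decay at different exponential rates as $s\to0$, so they are linearly independent. For generic $p$, the space $R$ lies in the kernel of the map $r\mapsto r\cdot\log x(\cdot)$. This map has rank at least $\nu(G)$. ∎

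### 5.3. Distinct ratios in a random graph

Let $G$ now be uniformly random, and let $J$ be the all-ones matrix. With high probability, $G$ is connected, has a unique vertex of maximum degree [12], and satisfies [14]
$$\|J-2A\|\le3\sqrt n.\tag{5.6}$$
We call a graph with these three properties *good*.

**Proposition 5.4.** *For every fixed $\varepsilon\in(0,1/2)$, with high probability $\nu(G)\ge m-3\varepsilon n^2$.*

The proof resamples the neighbourhoods of two vertices while preserving all other degrees, a device related to the shuffling used by Cook [10]. It then applies Theorem 2.6 repeatedly. The use of Halász's inequality together with counts of additive relations is familiar from [13].

*Proof.* For a good graph, order the vertices by decreasing value of $v$, breaking ties by label. The *window* consists of the vertices whose positions lie in $(\varepsilon n,(1-\varepsilon)n]$. For $\Phi:(0,\infty)^3\to\mathbb R$, let $N(\varepsilon,\Phi)$ count the quadruples $(a,b,c,j)$ such that $j$ is in the window, $a,b,c$ precede $j$, and
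$$v_j=\Phi(v_a,v_b,v_c).$$
The vertices $a,b,c$ need not be distinct. Let $(\mathrm P_\gamma)$ be the statement that, for every fixed $\varepsilon$ and $\Phi$, with high probability $N(\varepsilon,\Phi)\le n^\gamma$.

**Claim 5.5.** *If $\gamma\ge2$, then $(\mathrm P_\gamma)$ implies $(\mathrm P_{\gamma-2/5})$.*

We first describe the resampling. Fix distinct vertices $j,j'$. Let $\mathcal F$ record the graph induced on $V\setminus\{j,j'\}$, whether $j\sim j'$, and the number of neighbours that each other vertex has in $\{j,j'\}$. Let $D$ be the set of vertices outside $\{j,j'\}$ with exactly one such neighbour. Given $\mathcal F$, the indicators of the events $k\sim j$, for $k\in D$, are independent fair coins.

The degrees of the vertices outside $\{j,j'\}$ are determined by $\mathcal F$. Suppose that their maximum $\hat\Delta$ is attained at a unique vertex $\hat o$. Define $\hat v$ by prescribing $\hat v_{\hat o}=1$ and $\hat v_j=\hat v_{j'}=0$, and imposing (5.5) with $\hat\Delta$ at the other vertices. The contraction argument shows that $\hat v$ is well defined. It is determined by $\mathcal F$.

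Suppose that $G$ is good, that $o\notin\{j,j'\}$, and that $v_{j'}\le v_j$. We show that
$$\hat v\le v,\qquad\text{and}\qquad\hat v_k=v_k\ \text{ whenever }k\notin\{j,j'\}\text{ and }v_k\ge v_j.\tag{5.7}$$
The inequality follows from monotonicity in the prescribed values. For the equality, let $\theta$ be the largest value of $v_k-\hat v_k$ over the vertices in question. Suppose that $\theta>0$ is attained at $k$, so that $k\ne o$. Any neighbour $l$ with $v_l>v_k$ is also among these vertices. Hence $\max(v_k,v_l)\le\max(\hat v_k,\hat v_l)+\theta$ for every $l\sim k$. Summing gives $\Delta\theta\le(\deg k)\theta$, which is false. This proves (5.7).

Next we find a set of small additive energy. Let $M$ be the set of vertices with positions in $(\varepsilon n/2,\varepsilon n]$, and let $\mathcal E$ be the additive energy of $(v_k)_{k\in M}$. Apply $(\mathrm P_\gamma)$ with $\varepsilon/2$ and the function $t_1+t_2-t_3$. With high probability, at most $4n^\gamma$ of the quadruples counted by $\mathcal E$ have four distinct indices.

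Any real number has at most $\sqrt{\mathcal E}$ representations as $v_a+v_b$ with $a,b\in M$, and at most $\sqrt{\mathcal E}$ as $v_a-v_b$. So at most $6n\sqrt{\mathcal E}$ of the quadruples have a repeated index. Thus $\mathcal E\le4n^\gamma+6n\sqrt{\mathcal E}$, and so
$$\mathcal E\le8n^\gamma+36n^2\le44n^\gamma.\tag{5.8}$$
Let $\Omega$ be the event that $G$ is good and (5.8) holds. It has probability $1-o(1)$.

Assume $\Omega$, and let $(a,b,c,j)$ be counted by $N(\varepsilon,\Phi)$. Let $z$ be row $j$ of $J-2A$ with its entries outside $M$ replaced by zero. For $j'$ after $j$, the $j'$-th entry of $(J-2A)z$ equals $|M|-2|M\cap D|$. By (5.6), at most $36n/|M|$ such vertices $j'$ have $|M\cap D|<|M|/4$. Hence, for large $n$, at least $\varepsilon n/2$ vertices $j'$ after $j$ satisfy $|M\cap D|\ge\varepsilon n/10$.

For each such $j'$, (5.7) and the equation (5.5) at $j$ show that the quintuple $(a,b,c,j,j')$ has the following properties:

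1. The vector $\hat v$ is defined, $\hat v_a,\hat v_b,\hat v_c$ are positive, and $\tau:=\Phi(\hat v_a,\hat v_b,\hat v_c)>0$.
2. There is a set $M'\subset D$ with $|M'|\ge\varepsilon n/10$ on which $\hat v\ge\tau$ and $\hat v$ has additive energy at most $44n^\gamma$.
3. We have $\sum_{k\sim j}\max(\hat v_k,\tau)=\hat\Delta\tau$.

Now fix a quintuple, without assuming $\Omega$. Properties 1 and 2 depend only on $\mathcal F$. When they hold, choose $M'$ as a function of $\mathcal F$, and condition also on the coins in $D\setminus M'$. Property 3 then prescribes the value of $\sum_{k\in M',\,k\sim j}\hat v_k$. By Theorem 2.6, it has conditional probability $O_\varepsilon(n^{\gamma-9/2})$. Summing over quintuples gives
$$\mathbb E\big[N(\varepsilon,\Phi)\mathbf 1_\Omega\big]\le\frac2{\varepsilon n}\,n^5\,O_\varepsilon(n^{\gamma-9/2})=O_\varepsilon(n^{\gamma-1/2}).$$
Markov's inequality proves the claim.

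The statement $(\mathrm P_4)$ is trivial. Six applications of the claim give $(\mathrm P_{8/5})$. Put $N=N(\varepsilon,\Phi)$ for $\Phi=t_1t_2/t_3$, so that $N\le n^{8/5}$ with high probability.

Consider the edges $ij$ with both ends in the window, always written with $i$ before $j$. Discard such an edge in each of the following cases.

- We have $v_i=v_j$. Then $(i,i,i,j)$ is counted by $N$.
- It has the same ratio as an edge $i'j'$ with $j'$ before $j$. Then $(i,j',i',j)$ is counted by $N$.
- We have $v_i=v_{i'}$ for some $i'$ before $i$. Then $(i',b,b,i)$ is counted by $N$ for every $b$ before $i$, so at most $N/(\varepsilon n-1)$ vertices $i$ are of this kind.

In total we discard $O_\varepsilon(n^{8/5})$ edges. The remaining edges have distinct ratios $v_j/v_i<1$. At most $(2\varepsilon n+2)n$ edges have an end outside the window. Hence $\nu(G)\ge m-3\varepsilon n^2$ for large $n$. ∎

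*Proof of Theorem 5.1.* Fix a generic $p$. We check that both hypotheses of Proposition 5.2 hold with high probability.

By (5.6), a vertex set $X$ spans at least $|X|(|X|-3\sqrt n)/4$ edges. This exceeds $10^{-6}n^2$ when $|X|\ge n/400$ and $n$ is large. Lemma 5.3 and Proposition 5.4 with $\varepsilon=10^{-7}$ give
$$2\dim R+n\le6\cdot10^{-7}n^2+3n<10^{-6}n^2.$$
So (a) holds.

For a fixed set $U$, the entries of $A[U,V\setminus U]$ are independent fair coins. A subspace of dimension $t$ contains at most $2^t$ zero-one vectors, since some $t$ coordinates determine its elements [21]. Revealing the rows one at a time, we see that they are dependent with probability at most $2^{2|U|-n}\le2^{-4n/5}$. There are at most $2^{n/2}$ sets $U$ with $|U|\le n/10$. So (b) holds. ∎

## 6. Application

We now combine the two main results into a spectral characterization by one eigenvalue.

**Theorem 6.1.** *For each $n$ there is a finite set $\mathcal P_n\subset(1,\infty)$, containing no generic exponent, such that every free graph $G$ on $n$ vertices has the following properties. In particular, almost every graph has them.*

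*(i) For a connected graph $H$ of any order, the equality $\lambda^{(p)}_{\max}(H)=\lambda^{(p)}_{\max}(G)$ holds for all $p>1$ if $H$ covers $G$. Otherwise it holds for only finitely many $p$, none of them generic.*

*(ii) If $H$ has at most $n$ vertices and $\lambda^{(p)}_{\max}(H)=\lambda^{(p)}_{\max}(G)$ for a single $p\notin\mathcal P_n$, then $H\cong G$.*

*Proof.* The set of exponents at which the two eigenvalues agree is definable in the real field with exponentiation. By Wilkie's theorem [23], every such subset of $\mathbb R$ is a finite union of points and intervals. (The same o-minimality underlies the finiteness theorem in [9].) If $H$ is connected and does not cover $G$, then by Theorem 4.1 this set contains no generic exponent. It is therefore countable, and hence finite. This proves (i).

Let $\mathcal P_n$ be the union of these finite sets over all free graphs $G$ of order $n$ and all connected graphs $H$ of order at most $n$ that do not cover $G$. In (ii), some component of $H$ has the same largest eigenvalue as $G$, so it covers $G$. A cover of $G$ with at most $n$ vertices is isomorphic to $G$. This component is therefore all of $H$. ∎

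For a given $n$, part (ii) applies to every $p\ne2$ sufficiently close to $2$, and to every sufficiently large integer $p$. A generic $p$ works for all $n$ at once. For these exponents, the number to which the algorithm of [17] converges identifies almost every graph of order $n$.

## 7. Further remarks

We have shown that, at a generic exponent, the largest signless $p$-Laplacian eigenvalue determines almost every graph up to passing to covers. The proof gives no lower bound on the difference between unequal eigenvalues, so it does not yield an efficient isomorphism test. Efficient tests for almost all graphs are available by combinatorial methods [3].

**Question 7.1.** How many digits of $\lambda^{(p)}_{\max}(G)$ are needed to identify almost every graph of order $n$?

The proof also says nothing about a fixed rational exponent as $n\to\infty$.

**Question 7.2.** Does $\lambda^{(4)}_{\max}$ determine almost every graph among the graphs of the same order?

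Two leaves always produce a relation, since $(x_{ij}/x_i)^s=\lambda$ at every leaf $i$ with neighbour $j$. So trees are not free, although Lemma 4.2 still applies to them.

**Question 7.3.** Does the function $p\mapsto\lambda^{(p)}_{\max}(T)$ determine every tree $T$? More generally, in view of Example 4.4, which pairs of connected graphs have the same function?
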